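# Synthesis of Real-Valued Timeouts Is Σ¹₁-Complete with Two Concurrent Timers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timeout synthesis asks for timer delays that nearly minimize the expected cost of reaching a goal in a fixed-delay continuous-time Markov chain. The known algorithms with error guarantees allow one running timer at a time. We study the model in which timers may run concurrently, each timer has one real-valued delay, and simultaneous expiries are observable. We prove that comparing the optimal cost with a threshold is $\Sigma^1_1$-complete, and hence lies outside the arithmetical hierarchy. Hardness holds when at most two timers run at any moment, the cost is the time to the goal, and any fixed approximation error is tolerated. It holds for unconstrained delays and for delays in $[1,2]$. In one such system the optimal expected time is finite, yet every computable choice of delays gives infinite expected time. In contrast, if the delays lie between positive bounds and every non-goal state has an exponential transition to the goal, then near-optimal rational delays can be computed for any number of concurrent timers.

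## 1 Introduction

A continuous-time Markov chain (CTMC) describes a system whose events occur after exponentially distributed waiting times. Deterministic and stochastic Petri nets [1] and fixed-delay CTMC (fdCTMC) add *timers*, which expire a fixed time after they are started. The delays of the timers are design decisions, and one would like to compute good ones.

Brázdil, Korenčiak, Krčál, Novotný and Řehák [6] formulated this task for fdCTMC. Their algorithms rest on a proof that near-optimal delays can be found on a computable finite mesh. Their model has a single alarm clock. The later algorithms [3, 13] and the implementation in PRISM [14] keep this restriction, although very simple protocols violate it.

**Example 1.** A sender repeats a message whenever its retransmission timer expires. The receiver holds back each acknowledgement for a fixed time, hoping to attach it to data of its own. The two timers run together, and the best delay for either depends on the other.

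Let $E_{\mathbf d}$ be the expected cost of reaching the goal when every timer $e$ has delay $\mathbf d(e)$. We consider the problem of [6] without the restriction to one running timer.

**Problem 1 (Cost optimization).** Given a system, a set $D$ of admissible delay functions and $\varepsilon>0$, find $\mathbf d\in D$ whose cost is within $\varepsilon$ of $\inf_{\mathbf d'\in D}E_{\mathbf d'}$.

**Our contribution.** We determine the exact degree of unsolvability of the associated threshold problem. The first three results hold when at most two timers run at a time, both for unconstrained delays and for delays in $[1,2]$.

1. **The optimal cost.** Deciding whether it is below a given threshold is $\Sigma^1_1$-complete, and so is deciding whether it is finite. The threshold problem stays $\Sigma^1_1$-hard for finite optima and any fixed approximation error.
2. **The optimal delays.** There is a system with finite optimal expected time in which all rational, computable, and even hyperarithmetical delays give infinite expected time. For this system, no program can produce the digits of a solution to Problem 1. With one alarm clock, finiteness of the cost does not depend on the delays at all [6, Lemma 1].
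3. **Long-run average cost.** With cost rates in $\{0,1\}$, it is $\Sigma^1_1$-hard to distinguish optimum at most $\varepsilon$ from optimum $1$, for every $0<\varepsilon<1$.
4. **A solvable case.** Suppose that delays lie between given positive bounds and every non-goal state has an exponential transition to the goal, as happens when costs are discounted. Then Problem 1 is solvable for any number of concurrent timers.

In the lower bounds, the total number of timers depends on the instance; only the number running together is two. A timer has the same delay wherever it is started, like a deterministic transition of a Petri net or an observation class in [6]. Timers are exact, and the system can detect that two of them expire together.

The proof uses both kinds of events. The phase difference of two periodic timers is a point of a circle, which other timers can rotate. When the phase difference is small, it takes a long time before an exponential event falls between the two ticks. The expected cost is therefore sensitive to rational approximations of the delays. We force the delays to have infinitely many exponentially good approximations. At each of them, the system acts as a device computing modulo the denominator and verifies a Diophantine condition. Consecutive approximations are linked by congruences, so together they describe an infinite path in a given computable tree.

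**Related work.** For parametric timed automata, Alur, Henzinger and Vardi [2] proved that reachability is undecidable with three parametric clocks, and one parameter suffices [4]. The recent preprint [20] shows that with integer parameters the problem is complete for the recursively enumerable (r.e.) sets already for two clocks and two parameters. It is the closest earlier result, and it makes undecidability of two-timer synthesis plausible. There, however, a good parameter valuation is a finite object that can be found by enumeration. Our results rule out such witnesses, and the proof does not use [20].

High undecidability is familiar from recurring tilings [10], and from expected termination of nondeterministic probabilistic programs [15]. Those problems quantify over infinite tilings or schedulers. Here one chooses finitely many constants of a system with finite control.

Several ingredients come from elsewhere. Brázdil, Krčál, Křetínský and Řehák [7] used a vanishing phase difference of two timers to construct unstable processes, and we adopt their semantics. Two clocks are known to behave like one bounded counter [9]. Defining multiplication by least common multiples goes back to Robinson [18]; see [5, 17] for its role in the theory of one-counter systems. Our parameters resemble Khintchine's singular systems [11], and random walks driven by Liouville rotations are studied in [8].

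Section 2 defines the model, Section 3 proves the lower bounds, and Section 4 proves the upper bounds.

## 2 Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$ and $\mathbb T=\mathbb R/\mathbb Z$. The distance from $z$ to the nearest integer is $\|z\|$.

**Definition 1.** An *fdCTMC structure with concurrent timers* is a tuple $C=(S,\lambda,\mathrm P,\mathcal E,\mathrm{act},\mathrm F,s_{in})$, where

- $S$ is a finite set of states and $s_{in}\in S$;
- $\lambda>0$ and the stochastic matrix $\mathrm P$ give the rate and the probabilities of exp-delay transitions;
- $\mathcal E$ is a finite set of timers, and $\mathrm{act}(s)\subseteq\mathcal E$ contains those running in $s$;
- $\mathrm F(s,\Theta)$ is a distribution on $S$ for each nonempty $\Theta\subseteq\mathrm{act}(s)$.

The *width* of $C$ is $\max_s|\mathrm{act}(s)|$. A *delay function* is a map $\mathbf d:\mathcal E\to\mathbb R_{>0}$.

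A timer $e$ is *started* by setting its remaining time to $\mathbf d(e)$. A run begins in $s_{in}$ by starting all timers of $\mathrm{act}(s_{in})$. In a state $s$, a time $\xi$ is drawn from the exponential distribution with rate $\lambda$.

- If $\xi$ is smaller than all remaining times, the next state $s'$ is drawn from $\mathrm P(s,\cdot)$ after time $\xi$, and we put $\Theta=\emptyset$.
- Otherwise the timers with the least remaining time expire. They form the set $\Theta$, and $s'$ is drawn from $\mathrm F(s,\Theta)$.

The timers in $(\mathrm{act}(s)\cap\mathrm{act}(s'))\setminus\Theta$ keep running, and the other timers of $\mathrm{act}(s')$ are started. The systems of [6] have width one: take a timer for each class of states that must share a delay, and record the running timer in the state.

**Costs.** A cost structure consists of a goal set $G\not\ni s_{in}$, a positive cost rate for each state, and a nonnegative impulse cost for each transition. All input numbers are rational. Let $E_{\mathbf d}$ be the expected cost accumulated until $G$ is entered. Time diverges almost surely, so runs that avoid $G$ have infinite cost. We put $\mathit{Val}[C,D]=\inf_{\mathbf d\in D}E_{\mathbf d}$. We say that *the cost is time* if all cost rates are $1$ and all impulse costs are $0$.

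**Computability.** A *tree* is a prefix-closed set of finite sequences of natural numbers. A problem is in $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by existential quantifiers over reals. We use two theorems of Kleene [19, Chapter 16].

- **(K1)** Every $\Sigma^1_1$ set has the form $\{n:\mathcal T_n\text{ has an infinite path}\}$ for a uniformly computable sequence of trees $\mathcal T_n$.
- **(K2)** Some computable tree has an infinite path but no hyperarithmetical one.

The hyperarithmetical reals include the computable ones, and anything computable from finitely many of them is hyperarithmetical.

We also use the Davis–Putnam–Robinson–Matiyasevich theorem [16]. From an r.e. set $A\subseteq\mathbb N$ one can compute an integer polynomial $\Phi$ such that $X\in A$ iff $\Phi(X,w)=0$ for some $w\in\mathbb N_0^r$.

**Continued fractions.** The convergents $p_\ell/q_\ell$, $\ell\ge1$, of an irrational $\alpha$ are in lowest terms and satisfy [12]

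$$\frac1{2q_{\ell+1}}<|q_\ell\alpha-p_\ell|=\|q_\ell\alpha\|<\frac1{q_{\ell+1}},\qquad \|j\alpha\|\ge\|q_\ell\alpha\|\quad\text{for }0<|j|<q_{\ell+1}.\tag{1}$$

## 3 Optimization with Two Concurrent Timers

**Theorem 1.** *There is a constant $c$ with the following property. From a computable tree $\mathcal T$ and $K\in\mathbb N\cup\{\infty\}$ one can compute a structure of width two, in which $\lambda=1$ and the cost is time, such that:*

- *(a) if $\mathcal T$ has an infinite path, then $E_{\mathbf d}\le c$ for some $\mathbf d\in[1,2]^{\mathcal E}$;*
- *(b) if $\mathbf d\in\mathbb R_{>0}^{\mathcal E}$ and $E_{\mathbf d}<K$, then $\mathcal T$ has an infinite path computable from $\mathbf d$;*
- *(c) $E_{\mathbf d}=K+1$ for some $\mathbf d\in\{1,2\}^{\mathcal E}$.*

**Corollary 1.** *Consider structures of width two in which the cost is time. Let $D$ be either $\mathbb R_{>0}^{\mathcal E}$ or $[1,2]^{\mathcal E}$.*

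1. *It is $\Sigma^1_1$-complete to decide whether $\mathit{Val}[C,D]$ is below a given rational, and also whether it is finite. For every integer $K>c$, it is $\Sigma^1_1$-hard to distinguish $\mathit{Val}[C,D]\le c$ from $K\le \mathit{Val}[C,D]\le K+1$.*
2. *There is a structure with $\mathit{Val}[C,D]\le c$ in which $E_{\mathbf d}=\infty$ whenever all delays are hyperarithmetical.*

*Proof.* Hardness follows from Theorem 1 and (K1). Membership is Theorem 2 below. For the second item, apply Theorem 1 with $K=\infty$ to the tree of (K2). ∎

To prove Theorem 1, we first show that two timers can execute a simple kind of probabilistic program. We then express infinite paths by congruences, and build a program whose expected running time tests these congruences.

### 3.1 Reduction from Phase Programs

A *phase program* has finite control, parameters $\mathbf x=(x_0,\dots,x_m)\in\mathbb T^{m+1}$, and one register $z\in\mathbb T$, initially $0$. It can halt or execute one of the following instructions:

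- add or subtract a parameter;
- test whether $z=0$;
- branch with given rational probabilities;
- *flip* a coin that shows heads with probability $h(z)=2z(1-z)$, where $z$ is represented in $[0,1)$.

Note that
$$\|z\|\le h(z)\le2\|z\|.\tag{2}$$
Let $\mathit{Steps}(\mathbf x)\in[0,\infty]$ be the expected number of instructions executed before halting.

**Lemma 1.** *From a phase program and $K\in\mathbb N\cup\{\infty\}$ one can compute a structure of width two with timers $a,b,e_0,\dots,e_m$, in which $\lambda=1$ and the cost is time, such that:*

1. *If $\mathbf d(a)\ne\mathbf d(b)$, then $E_{\mathbf d}=K+\min\{\mathbf d(a),\mathbf d(b)\}$.*
2. *If $\mathbf d(a)=\mathbf d(b)=u$ and $x_i=\mathbf d(e_i)/u \bmod 1$, then $E_{\mathbf d}\ge u\cdot\mathit{Steps}(\mathbf x)$. If also $\mathbf d\in[1,2]^{\mathcal E}$, then $E_{\mathbf d}\le2+8\,\mathit{Steps}(\mathbf x)$.*

*Proof.* The initial state starts $a$ and $b$. If only one of them expires, we enter a state without timers, which each exp-delay transition leaves for the goal with probability $1/K$ (zero if $K=\infty$). This gives the first item.

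If they expire together, the simulation begins. From then on, $a$ and $b$ restart upon expiry and exp-delay transitions are ignored, except as described below. Each instruction begins when $a$ has just been started and $b$ has some remaining time $r\in(0,u]$. The register is $z=r/u\bmod1$.

- *Add $x_i$.* At the next expiry of $b$, start $e_i$ in its place. When $e_i$ expires, start $b$. Finish at the first expiry of $a$ at or after that moment.
- *Subtract $x_i$.* At the next expiry of $a$, start $e_i$ in its place. When $e_i$ expires, start $a$ and finish.
- *Test.* Wait for $a$ to expire. Then $z=0$ iff $b$ expires with it.
- *Branch.* Wait for $a$ to expire and use $\mathrm F$.
- *Flip.* Wait until a period of $a$ has contained exactly two exp-delay transitions. Report heads iff $b$ expired between them. Given their number, the two times are distributed as independent uniform points of the period, so heads has probability $h(z)$.

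Halting enters the goal. Finitely many states suffice, and at most two timers run in each.

Every instruction lasts at least $u$. For delays in $[1,2]$, a flip has expected duration $u/(e^{-u}u^2/2)\le e^2<8$, whatever the past, and every other instruction lasts at most $6$. Both bounds follow. ∎

### 3.2 From Trees to Congruences

We first replace paths by divisibility chains. Enumerate all pairs $(\sigma,Q)$ consisting of a finite sequence $\sigma$ and a number $Q\in\mathbb N$. To each pair assign the least prime $\pi(\sigma,Q)\equiv1\pmod Q$ that exceeds all primes assigned earlier. It exists by Dirichlet's theorem, and we call $\sigma$ its *label*.

Let $A_{\mathcal T}$ be the set of squarefree products of assigned primes whose labels are distinct nodes of $\mathcal T$, pairwise comparable in the prefix order. This set is decidable.

**Lemma 2.** *From any unbounded sequence in $A_{\mathcal T}$ in which each term divides the next, one can compute an infinite path of $\mathcal T$.*

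*Proof.* The terms are squarefree, so infinitely many primes occur in them. Any two of these primes divide a common term. Their labels thus form an infinite chain in $\mathcal T$, which can be enumerated from the sequence. ∎

Next we need a Diophantine description whose solutions can be placed in prescribed residue classes. A *system* is a finite conjunction of constraints on positive integer variables $X_1,\dots,X_m$, each of one of the following types:

- **(I)** $U=1$;
- **(II)** $U+V=W$;
- **(III)** $U+1=V$ and $UV=W$;
- **(IV)** $R+V=T$ and $(W\bmod T)<R$.

We write assignments as $\mathbf X=(1,X_1,\dots,X_m)$, with a constant zeroth coordinate.

**Lemma 3.** *From an r.e. set $A\subseteq\mathbb N$ one can compute a system such that:*

1. *$A$ is the set of values of $X_1$ in its solutions.*
2. *If $\mathbf X$ is a solution, $Q\in\mathbb N$, and $X'\in A$ satisfies $X'\equiv X_1\pmod Q$, then there is a solution $\mathbf X'\equiv\mathbf X\pmod Q$ with $X'_1=X'$.*

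*Proof.* Let $\Phi(X,w_1,\dots,w_r)$ represent $A$. Let $\kappa\ge1$ bound its degree, and let $H$ be the sum of the absolute values of its coefficients. We encode the witness $w_i$ as $\lfloor W_i/T\rfloor$, which leaves the residues of $W_i$ and $T$ free.

The *base variables* are $X=X_1,W_1,\dots,W_r,T,R$. With the abbreviation $M=1+\sum_iW_i/T$, we require

$$(W_i\bmod T)<R<T\ \text{ for all }i,\qquad |\Phi(X,W/T)|<\tfrac12,\qquad \kappa H(XM)^\kappa\frac RT<\tfrac12.\tag{3}$$

Put $w_i=\lfloor W_i/T\rfloor$. The first condition and the mean value theorem give

$$|\Phi(X,W/T)-\Phi(X,w)|\le \kappa H(XM)^\kappa R/T.\tag{4}$$

So (3) implies that the integer $\Phi(X,w)$ is zero, and $X\in A$.

Conversely, let $\Phi(X,w)=0$, and prescribe any residues modulo $Q$ for $R$, $T$ and the $W_i$. Within these classes choose $R>Q$, then $T>R$, and then $W_i\in(w_iT,w_iT+Q]$. The first condition of (3) holds. The third holds for large $T$, because $M$ stays bounded. The second then follows from (4).

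It remains to turn (3) into a system. The first condition has type (IV). The others can be written as $f<g$, where $f,g$ are nonzero polynomials with nonnegative integer coefficients. Introduce a variable for each intermediate value in their evaluation, and one for $g-f$. A product $Z=UV$ is expressed by
$$\rho(U+V)=\rho(U)+\rho(V)+2Z,\qquad\text{where }\rho(U)=U(U+1),$$
which needs only types (II) and (III). In every solution, each auxiliary variable equals a fixed integer polynomial in the base variables. Congruences between base variables therefore extend to whole solutions. ∎

A *form* is a homogeneous linear function $\varphi$ of $m+1$ arguments with integer coefficients. Its *norm* $|\varphi|$ is the sum of their absolute values. On $\mathbf X$ the zeroth coefficient acts as a constant term, and we write forms accordingly.

**Definition 2.** A *clause* is a quadruple $(f,g,t,y)$ of forms. It *holds at $\mathbf X$ modulo $Q$* if, for all $n,k\in\mathbb N_0$,

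$$Q\mid(f+ng+ky)(\mathbf X)\quad\Longrightarrow\quad Q\mid(f+jg-t)(\mathbf X)\ \text{ for some }j\in\{0,\dots,n\}.$$

In words, the progression $f,f+g,f+2g,\dots$ meets $t$ modulo $Q$ no later than it meets a multiple of $\gcd(y,Q)$.

**Lemma 4.** *From a system one can compute finitely many clauses, with all forms of norm at most $3$, such that the following holds whenever $Q\ge2$ and $0\le X_i<Q$ for all $i$. All clauses hold at $\mathbf X$ modulo $Q$ if and only if $\mathbf X$ is a solution and every $X_i$ divides $Q$.*

*Proof.* For each variable $V$ take $(V,0,V+1,0)$ and $(1,1,V,V)$. The first clause says $V\ne0$. Given this, the second says $V\le\gcd(V,Q)$, that is, $V\mid Q$. We may now assume that all variables are divisors of $Q$ in $[1,Q/2]$.

For each linear equation $\varphi=0$ in (I)–(IV) take $(0,0,\varphi,0)$. It says $Q\mid\varphi(\mathbf X)$. As $|\varphi(\mathbf X)|<Q$, this is the equation itself.

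For type (III) take $(U,U,W,V)$ and $(V,V,W,U)$. Since $U$ and $V=U+1$ are coprime divisors of $Q$, these clauses say
$$W\equiv iU\ \text{ for some }1\le i\le V,\qquad W\equiv jV\ \text{ for some }1\le j\le U\pmod Q.$$
Both hold if $W=UV$. Conversely, they imply $V\mid iU$, so $i=V$ and $W\equiv UV$. Both sides lie in $[1,Q]$, so they are equal.

For type (IV) take $(W-R,-1,W-T,T)$. Since $R<T$ and $T\mid Q$, it says that none of $W-R,W-R-1,\dots,W-T+1$ is divisible by $T$. This is equivalent to $(W\bmod T)<R$. ∎

### 3.3 The Program

Apply Lemmas 3 and 4 to $A_{\mathcal T}$. The program has parameters $\mathbf x=(\alpha,x_1,\dots,x_m)$. Forms can be evaluated at $\mathbf x$, where the constant $1$ becomes $\alpha$. The macro "add $f$" adds $f(\mathbf x)$ to $z$ using at most three instructions, and "diverge" enters an endless loop. Put $\delta=2^{-20}$.

The program chooses one of the following modules uniformly at random and executes it.

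**Avoid**$(f)$, for $f=1$ and $f=-X_1$:

1. Add $f$.
2. If $z=0$, diverge.
3. With probability $1/2$ halt. Otherwise add $\alpha$ and go to 2.

These two modules have finite expected length iff

$$\alpha\text{ is irrational}\quad\text{and}\quad x_1\notin\{j\alpha:j\in\mathbb N_0\}.\tag{5}$$

In that case their expected length is bounded by an absolute constant.

**Climb**$(i)$, for $1\le i\le m$, repeats the following round:

- With probability $\delta/(1+\delta)$: halt if $z=0$, and subtract $\alpha$ if $z\neq0$.
- Otherwise: subtract $x_i$, flip, add $x_i$, and add $\alpha$ if the flip showed heads.

For irrational $\alpha$ this is a birth–death chain on the positions $n\in\mathbb N_0$, where $z=n\alpha$. It stops when it steps down from $0$. At position $n$, the ratio of the upward to the downward probability is $h(n\alpha-x_i)/\delta$. By the standard formula for mean passage times of such chains, the expected number of rounds is $(1+1/\delta)\,\Omega_i$, where

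$$\Omega_i=\sum_{n\ge0}\delta^{-n}\prod_{j=0}^{n-1}h(j\alpha-x_i)\ \in[1,\infty].\tag{6}$$

**Check**$(f,g,t,y)$, for each clause:

1. Add $f$.
2. Subtract $t$, flip twice, and halt unless both flips show heads. Add $t$.
3. With probability $1/2$, add $g$ and go to 2.
4. With probability $1/2$, add $y$ and go to 4.
5. Flip until heads appears, then halt.

The expected length of lines 1–4 is bounded by an absolute constant. The expected number of flips in line 5 is

$$\Gamma=\sum_{n,k\ge0}2^{-n-k-2}\,\gamma_{n,k},\qquad \gamma_{n,k}=\frac{\prod_{j=0}^nh\big((f+jg-t)(\mathbf x)\big)^2}{h\big((f+ng+ky)(\mathbf x)\big)}.\tag{7}$$

Here $\gamma_{n,k}=0$ if the numerator vanishes, and $\gamma_{n,k}=\infty$ if only the denominator does. Every form in $\gamma_{n,k}$ has norm at most $6(n+k+1)$.

The quotient imitates the implication in Definition 2: a tiny denominator must be compensated by a tiny factor in the numerator.

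### 3.4 Finite Cost Yields a Path

**Proposition 1.** *If $\mathit{Steps}(\mathbf x)<\infty$, then $\mathcal T$ has an infinite path computable from $\mathbf x$.*

*Proof.* Every module has finite expected length. So (5) holds, and all the series (6) and (7) converge. Let $p_\ell/q_\ell$ be the convergents of $\alpha$. Let $X_i^\ell$ be an index $j\in\{0,\dots,q_\ell-1\}$ minimizing $\|j\alpha-x_i\|$, and put $\mathbf X^\ell=(1,X_1^\ell,\dots,X_m^\ell)$. All claims below concern sufficiently large $\ell$. We use twice the estimate

$$\prod_{s=1}^{Q-1}\frac s{4Q}=\frac{4\,Q!}{(4Q)^Q}\ge(4e)^{-Q}\ge11^{-Q}.\tag{8}$$

*Step 1: with $Q=q_\ell$, we have*
$$\|X_i^\ell\alpha-x_i\|\le2^{-16Q}\qquad\text{and}\qquad X_i^\ell\le Q/4.\tag{9}$$

By (1), the points $j\alpha$ with $0\le j<Q$ are more than $1/(2Q)$ apart. Let $r_0\le\dots\le r_{Q-1}$ be their distances from $x_i$. The nearest $s+1$ points lie in an arc of length $2r_s$, so $r_s\ge s/(4Q)$. By (8), the product of all distances except $r_0$ is at least $11^{-Q}$.

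On the other hand, (2) and (6) give, for every $n$,
$$\prod_{j<n}\|j\alpha-x_i\|\le\Omega_i\,2^{-20n}.$$
Taking $n=Q$ yields $r_0\le\Omega_i11^Q2^{-20Q}$. Taking $n=X_i^\ell$, so that the factor $r_0$ is left out, yields $2^{20X_i^\ell}\le\Omega_i11^Q$. For large $Q$ we have $\Omega_i11^Q\le2^{4Q}$, and (9) follows.

*Step 2: $\mathbf X^{\ell+1}\equiv\mathbf X^\ell\pmod Q$, where $Q=q_\ell$.*

Let $\Delta=X_i^{\ell+1}-X_i^\ell$. By (9), $|\Delta|\le q_{\ell+1}/4$ and $\|\Delta\alpha\|\le2^{1-16Q}$. By (1),
$$\|\Delta p_\ell/Q\|\le2^{1-16Q}+\frac1{4Q}<\frac1Q.$$
Hence $Q\mid\Delta$.

Call $\ell$ a *change* if $\mathbf X^{\ell+1}\ne\mathbf X^\ell$. At a change some $\Delta$ is nonzero, and (1) gives $|Q\alpha-p_\ell|\le\|\Delta\alpha\|\le2^{1-16Q}$. Together with (9), this shows that at a change

$$\text{every coordinate of }\ \mathbf x-\frac{p_\ell}Q\,\mathbf X^\ell\ \text{ is within }2^{1-16Q}\text{ of an integer.}\tag{10}$$

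*Step 3: at every sufficiently late change, all clauses hold at $\mathbf X^\ell$ modulo $Q=q_\ell$.*

Suppose that $(f,g,t,y)$ fails for a pair $(n,k)$. Reducing $k$ modulo $Q$, and $n$ modulo the additive order of $g(\mathbf X^\ell)$ in $\mathbb Z/Q\mathbb Z$, preserves the failure. We may thus assume that $n,k<Q$ and that the residues of $(f+jg-t)(\mathbf X^\ell)$, $0\le j\le n$, are nonzero and distinct.

For every form $\varphi$ in $\gamma_{n,k}$, (10) places $\varphi(\mathbf x)$ within
$$\eta=24Q\,2^{-16Q}\le\frac1{2Q}$$
of $p_\ell\varphi(\mathbf X^\ell)/Q$ in $\mathbb T$. So the denominator of $\gamma_{n,k}$ is at most $2\eta$.

Among distinct nonzero multiples of $1/Q$ in $\mathbb T$, the $s$-th nearest to $0$ is at distance at least $s/(2Q)$. Each of these distances is at least $1/Q$, so an error of $\eta$ at most halves it. By (2) and (8), the numerator of $\gamma_{n,k}$ is at least $11^{-2Q}$. Therefore

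$$\Gamma\ \ge\ \frac{2^{-2Q}\,11^{-2Q}}{48Q\,2^{-16Q}}\ \ge\ \frac{100^Q}{48Q}.$$

Since $\Gamma<\infty$, the clause fails at only finitely many changes.

*Step 4: the path.*

The sequence $X_1^\ell$ is not eventually constant, by (5) and (9). So there are infinitely many changes. By Step 3 and Lemma 4, at each late change $\mathbf X^\ell$ is a solution and $X_1^\ell\mid q_\ell$. Then $X_1^\ell\in A_{\mathcal T}$, and Step 2 gives $X_1^\ell\mid X_1^{\ell+1}$.

Between changes the vector stays the same. A tail of $(X_1^\ell)_\ell$ is therefore an unbounded divisibility chain in $A_{\mathcal T}$. This tail is computable from $\mathbf x$, because by Step 1, $X_1^\ell$ is the only $j\in\{0,\dots,q_\ell-1\}$ with $\|j\alpha-x_1\|<1/(8q_\ell)$. Lemma 2 completes the proof. ∎

### 3.5 A Path Yields Bounded Cost

**Proposition 2.** *There is an absolute constant $c_0$ such that, if $\mathcal T$ has an infinite path, then $\mathit{Steps}(\mathbf x)\le c_0$ for some $\mathbf x$.*

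*Proof.* Let $\sigma_\ell$ be the node of length $\ell$ on the path.

*The parameters.* Put $Q_0=1$, $M_0=0$ and $\mathbf X^0=(1,0,\dots,0)$. For $\ell=1,2,\dots$ make the following choices.

- Choose a solution $\mathbf X^\ell\equiv\mathbf X^{\ell-1}\pmod{Q_{\ell-1}}$ with $X_1^\ell=\prod_{s=1}^\ell\pi(\sigma_s,Q_{s-1})$. Lemma 3 provides it, because this product is in $A_{\mathcal T}$ and its last factor is $1$ modulo $Q_{\ell-1}$. For $\ell=1$ the congruence is vacuous.
- Put $M_\ell=1+\max\{Q_{\ell-1},X_1^\ell,\dots,X_m^\ell\}$.
- Choose a multiple $Q_\ell\ge2^{100M_\ell}$ of $Q_{\ell-1}^2X_1^\ell\cdots X_m^\ell$.

All clauses hold at $\mathbf X^\ell$ modulo $Q_\ell$. This is trivial for $\ell=0$ and follows from Lemma 4 otherwise.

Let $\alpha_\ell=\sum_{s=1}^\ell1/Q_s$. For $\ell\ge1$, the integer $Q_\ell\alpha_\ell$ is $1$ modulo $Q_\ell/Q_{\ell-1}$, and every prime factor of $Q_\ell$ divides $Q_\ell/Q_{\ell-1}$. So $\alpha_\ell$ has denominator exactly $Q_\ell$.

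Put $\mathbf x^\ell=\alpha_\ell\mathbf X^\ell\in\mathbb T^{m+1}$. The congruence between consecutive vectors gives $\mathbf x^\ell-\mathbf x^{\ell-1}=\mathbf X^\ell/Q_\ell$. The coordinates of this difference are at most $M_\ell/Q_\ell$, and these bounds at least halve at each step. Hence $\mathbf x^\ell$ converges to some $\mathbf x=(\alpha,x_1,\dots,x_m)$, with coordinatewise error at most $2M_{\ell+1}/Q_{\ell+1}$.

Write $\eta_\ell=Q_{\ell+1}^{-1/2}$. Our choices ensure

$$\frac{2M_{\ell+1}^2}{Q_{\ell+1}}\le\eta_\ell\le2^{-50M_{\ell+1}},\qquad Q_\ell\,\eta_\ell\le Q_{\ell+1}^{-1/4}.\tag{11}$$

Consequently, for every form $\varphi$ and every $\ell\ge0$,

$$\begin{aligned}\|\varphi(\mathbf x)\|&\le|\varphi|\,\eta_\ell&&\text{if }Q_\ell\mid\varphi(\mathbf X^\ell),\\ \|\varphi(\mathbf x)\|&\ge1/Q_\ell-|\varphi|\,\eta_\ell&&\text{otherwise.}\end{aligned}\tag{12}$$

*The Avoid modules.* By (11) and (12), $\varphi(\mathbf x)=0$ implies $Q_\ell\mid\varphi(\mathbf X^\ell)$ for all large $\ell$. This is impossible for $\varphi=j$ with $j\ge1$, and for $\varphi=X_1-j$ with $j\ge0$, since in both cases $0<\varphi(\mathbf X^\ell)<Q_\ell$ eventually. Thus (5) holds.

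*The Climb modules.* Given $n\ge1$, choose $\ell\ge0$ with $M_\ell<n\le M_{\ell+1}$. The $n$-th product in (6) contains the index $j=X_i^\ell$, and
$$\|X_i^\ell\alpha-x_i\|\le(X_i^\ell+1)\,\frac{2M_{\ell+1}}{Q_{\ell+1}}\le\eta_\ell\le2^{-50n}.$$
The other factors are at most $1$. So the $n$-th term is at most $2^{1-30n}$, and $\Omega_i\le2$.

*The Check modules.* Fix a clause and $n,k\ge0$. Put $N=n+k+1$ and $\varphi=f+ng+ky$. We claim that
$$\gamma_{n,k}\le2(12N)^4.\tag{13}$$

Call $\ell$ *resonant* if $Q_\ell\mid\varphi(\mathbf X^\ell)$. The index $0$ is resonant. At a resonant index, the clause supplies a $j\le n$ with $Q_\ell\mid(f+jg-t)(\mathbf X^\ell)$. By (2) and (12), the numerator of $\gamma_{n,k}$ is then at most
$$(12N\eta_\ell)^2=144N^2/Q_{\ell+1}.\tag{14}$$

If infinitely many indices are resonant, the numerator vanishes and $\gamma_{n,k}=0$. Otherwise let $\ell$ be the last resonant index. Let $s>\ell$ be least with $12NQ_s\eta_s\le1$; it exists by (11). By (2) and (12), the denominator of $\gamma_{n,k}$ is at least $1/(2Q_s)$.

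- If $s=\ell+1$, then (14) gives $\gamma_{n,k}\le288N^2$.
- If $s>\ell+1$, then $1<12NQ_{s-1}\eta_{s-1}\le12NQ_s^{-1/4}$. The numerator is at most $1$, so $\gamma_{n,k}\le2Q_s\le2(12N)^4$.

This proves (13), which bounds $\Gamma$ by an absolute constant.

The expected length of every module is now bounded by an absolute constant, and the program executes just one module. ∎

**Proof of Theorem 1.** Apply Lemma 1 to the program of Section 3.3, and put $c=2+8c_0$.

For (a), take $\mathbf x$ from Proposition 2, represented in $[0,1)^{m+1}$, and set $\mathbf d(a)=\mathbf d(b)=1$ and $\mathbf d(e_i)=1+x_i$, where $x_0=\alpha$. For (b), $E_{\mathbf d}<K$ forces $\mathbf d(a)=\mathbf d(b)$ and $\mathit{Steps}(\mathbf x)<\infty$. As $\mathbf x$ is computable from $\mathbf d$, Proposition 1 applies. For (c), take $\mathbf d(b)=2$ and all other delays equal to $1$. ∎

### 3.6 Variants of the Problem

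The lower bound carries over to the bounded objective studied in [3], for which zero cost rates are allowed.

**Corollary 2.** *Fix $0<\varepsilon<1$. For structures of width two with cost rates in $\{0,1\}$ and no impulse costs, it is $\Sigma^1_1$-hard to distinguish the following cases:*

- *some $\mathbf d\in[1,2]^{\mathcal E}$ has long-run average cost at most $\varepsilon$ almost surely;*
- *every $\mathbf d\in\mathbb R_{>0}^{\mathcal E}$ has long-run average cost $1$ almost surely.*

*Proof.* Use Theorem 1 with $K=\infty$. Replace the goal by a state with no timers and cost rate $0$, which returns to $s_{in}$ after a mean time $L\ge c/\varepsilon$. By the law of large numbers, the average cost is almost surely $E_{\mathbf d}/(E_{\mathbf d}+L)$ if $E_{\mathbf d}<\infty$. If $E_{\mathbf d}=\infty$, either some cycle never ends or the costly parts of the cycles have infinite mean. In both cases the average is $1$. ∎

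Restricting the designer to rational delays does not restore decidability.

**Proposition 3.** *It is undecidable whether a structure of width two has a rational delay function with finite expected time to the goal.*

*Proof.* Apply Lemmas 3 and 4 to an arbitrary r.e. set $A$. Use the Check modules, a module that diverges iff $\alpha=0$, and for each $i$ the module "subtract $x_i$; while $z\ne0$, add $\alpha$".

Let $\alpha$ be rational with denominator $Q$. The new modules halt iff $Q\ge2$ and $\mathbf x=\alpha\mathbf X$ for some $\mathbf X$ with $0\le X_i<Q$. The nonzero values of $h$ in (7) are then at least $1/Q$, so $\Gamma<\infty$ iff the clause holds at $\mathbf X$ modulo $Q$. Hence rational parameters with finite expected length exist iff $A\ne\emptyset$. Apply Lemma 1 with $K=\infty$. ∎

*Remark 1.* Parts (a) and (b) of Theorem 1 also hold if simultaneous expiries are processed one at a time, in an order prescribed by the current state. In Lemma 1, process $a$, or the timer replacing it, last. For a test, process $a$ first during one period, so that $z=0$ iff $a$ is processed before $b$. One further ordinary period restores the invariant. The initial comparison is made by racing $a$ against $b$ twice, with opposite orders. Only the constant $c$ changes.

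## 4 Upper Bounds for Any Number of Concurrent Timers

**Theorem 2.** *For structures of any width, with $D=\mathbb R_{>0}^{\mathcal E}$ or $D$ a rational box, the following problems are in $\Sigma^1_1$: whether $\mathit{Val}[C,D]$ is below a given rational, and whether it is finite.*

*Proof.* Let $E^n_{\mathbf d}$ be the expected cost of the first $n$ steps, stopped at the goal. Then $E_{\mathbf d}=\sup_nE^n_{\mathbf d}$ by monotone convergence.

Fix a sequence of at most $n$ transitions, including their sets $\Theta$. The exponential samples $\xi=(\xi_1,\dots,\xi_n)$ compatible with it are described by finitely many integer linear constraints in $\xi$ and $\mathbf d$. On this set the cost is a nonnegative rational affine function of $\xi$ and $\mathbf d$.

Constraints not involving $\xi$ can be decided from the Turing jump of $\mathbf d$. Among the others, an equality defines a null set, and inequalities may be taken to be strict. So $E^n_{\mathbf d}$ is a finite sum of integrals of nonnegative functions over open polyhedra, where the functions and the coefficients of the polyhedra are computable from $\mathbf d$. These integrals can be approximated from below by exhausting the polyhedra with rational boxes.

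Thus "$E_{\mathbf d}\le v$" is uniformly arithmetical in $\mathbf d$ for rational $v$. Both problems ask whether there are $\mathbf d\in D$ and a rational $v$ with $E_{\mathbf d}\le v$, where in the first problem $v$ must be below the threshold. ∎

**Theorem 3.** *Consider structures of any width in which $\mathrm P(s,G)>0$ for all $s\notin G$. Given such a structure, a cost structure, and rationals $0<\underline d\le\overline d$ and $\varepsilon>0$, one can compute a rational $\mathbf d\in D=[\underline d,\overline d]^{\mathcal E}$ with $E_{\mathbf d}<\mathit{Val}[C,D]+\varepsilon$.*

*Proof.* We couple the runs for all $\mathbf d\in D$. Generate exp-delay transitions by one Poisson process $t_1<t_2<\cdots$, and put $t_0=0$. Mark each point independently with probability $p=\min_{s\notin G}\mathrm P(s,G)$. At a marked point use $\mathrm P(s,\cdot)$ conditioned on $G$, and at an unmarked point use the residual distribution. Resolve all choices of successors by one sequence of independent uniform variables.

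Let $J$ be the first marked index, and let $B$ bound all cost rates and impulse costs. The goal is reached by time $t_J$, within $Y=J+|\mathcal E|t_J/\underline d$ transitions. So the cost is at most $Z=B(t_J+Y)$. This variable does not depend on $\mathbf d$, and its second moment has a computable bound.

Fix $N$ and $\tau$, and put $L=\lceil\tau/\underline d\rceil+1$. Suppose that $J\le N$ and $t_N\le\tau$. Then every transition up to the goal, and every expiry scheduled before the goal, has a time of the form
$$t_i+v\cdot\mathbf d,\qquad 0\le i\le N,\quad v\in\mathbb N_0^{\mathcal E},\quad |v|_1\le L.\tag{15}$$

Partition $D$ into *cells* according to the signs ($-$, $0$ or $+$) of all $(v-v')\cdot\mathbf d$ for such $v,v'$. Let $\mathbf d,\mathbf d'$ lie in one cell and differ by at most $\eta$ in each coordinate. Two times in (15) with the same $i$ compare alike under $\mathbf d$ and $\mathbf d'$. Two times with indices $i>j$ do so unless
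$$|t_i-t_j+(v-v')\cdot\mathbf d|\le2L\eta.$$
The density of $t_i-t_j$ is at most $\lambda$. So outside an event of probability at most
$$\beta=\Pr(J>N)+\Pr(t_N>\tau)+4\lambda L\eta\,(N+1)^2(L+1)^{2|\mathcal E|},$$
the two runs take the same transitions, at most $N+|\mathcal E|L$ of them, at times differing by at most $L\eta$. By the Cauchy–Schwarz inequality,
$$|E_{\mathbf d}-E_{\mathbf d'}|\le2BL\eta\,(N+|\mathcal E|L)+\sqrt{\beta\,\mathbb E[Z^2]}.$$
Choose $N$, then $\tau$, then a rational $\eta$, so that this is at most $\varepsilon/4$.

Cover $D$ by rational cubes of side $\eta$. By linear programming, pick a rational point in every nonempty intersection of a cube with a cell. At such a point, $E^n_{\mathbf d}$ is a finite sum of integrals of an affine function times an exponential density over rational polyhedra, and so is computable. Also $E_{\mathbf d}-E^n_{\mathbf d}\le\sqrt{\Pr(Y>n)\,\mathbb E[Z^2]}$. We can therefore evaluate every chosen point to within $\varepsilon/4$. The point with the least estimate has cost at most $\mathit{Val}[C,D]+3\varepsilon/4$. ∎

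## 5 Conclusions

With one alarm clock, bounded timeout synthesis is solved by discretization, even when several states must share a delay [6]. When two timers may run together, its threshold problem is $\Sigma^1_1$-complete, and there may be no computable near-optimal delays. Any general method for concurrent timers therefore needs an additional assumption,, and Theorem 3 gives one that suffices.

Our lower bound uses timers that are started in several states, and their number grows with the instance. We leave open the two-timer problem in which every state may choose its own delays, and the least number of parameters for which $\Sigma^1_1$-hardness holds.
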